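# A Short Proof of Strong Convergence for Extragradient Methods with Non-Convex Combination and Adaptive Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shutaywi, Kumam, Rehman and Sombut showed that two self-adaptive extragradient methods converge strongly to the least-norm solution of a solvable equilibrium problem in a real Hilbert space. Their bifunction is pseudomonotone, of Lipschitz type, jointly weakly continuous, and convex and subdifferentiable in its second variable. We give a short, self-contained proof of both theorems. It uses one estimate for the extragradient step and one weak compactness argument. It needs no preliminary bound on the iterates, no division into cases, no lemma of Maingé type, and no convexity of the solution set. The proof also allows joint weak continuity to be replaced by weak sequential upper semicontinuity in the first variable.

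**Keywords:** equilibrium problem; pseudomonotone bifunction; subgradient extragradient method; strong convergence; least-norm solution

**MSC:** 47J25; 47H09; 47J05

## 1. Introduction

Let $\Sigma$ be a nonempty closed convex subset of a real Hilbert space $\Pi$, and let $\mathcal R:\Pi\times\Pi\to\mathbb R$ satisfy $\mathcal R(y,y)=0$ for $y\in\Sigma$. The *equilibrium problem* [1] is to

$$\text{find } s^*\in\Sigma \text{ such that } \mathcal R(s^*,y)\ge 0\quad \forall y\in\Sigma. \tag{1}$$

Its solution set is denoted by $EP(\mathcal R,\Sigma)$. Variational inequalities and Nash equilibrium problems are special cases.

Tran et al. [2] applied Korpelevich's extragradient method [3] to (1), with a step size depending on the Lipschitz-type constants of $\mathcal R$. Hieu et al. [4] removed this dependence by an adaptive rule. Wang et al. [5] obtained strong convergence by passing from the iterate $s_k$ and its extragradient point $r_k$ to

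$$s_{k+1}=P_\Sigma\big[\phi_ks_k+(1-\phi_k)r_k-\phi_k\delta_ks_k\big].$$

Shutaywi et al. [6] combined these ideas with the half-space step of Censor et al. [7]. Their main results, Theorems 1 and 2 of [6], establish strong convergence of the two resulting algorithms.

These algorithms are iterations of Halpern type [8] anchored at the origin, and several methods of proof are available for such iterations.

- The proof in [6] first bounds the iterates. It then treats two cases, using the lemmas of Xu [9] and Maingé [10], and takes some of its estimates from [5,11].
- The cases can be moved into a cited result, such as the lemma of Saejung and Yotkaew [12] or the theorem of Aoyama et al. [13]. The subsequence analysis then takes place in the proof of that result. Barros et al. [14, Lemma 3.1] use a related scalar lemma, proved by a level-crossing argument.
- One can divide the residual by the anchoring parameter and absorb it into the error term of Xu's lemma, as Yao et al. [15] do. One still has to bound the iterates, show that the upper limit of the error term is finite, and find its sign from the variational inequality for the projection onto the solution set. A similar quotient occurs in Colao and Foglia [16], together with Maingé's lemma.

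The aim of this paper is a simpler complete proof of the theorems of [6]. The third method is the closest to ours, and we take the quotient from it. We combine it with the expansion of the squared distance that retains the distance to the anchor, as in Saejung's treatment of CAT(0) spaces [17]. The error term becomes

$$\|p\|^2-(1-\tau_k)\Big(\|z_k\|^2+\frac{e_k}{\tau_k}\Big),$$

where $p$ is a least-norm solution, $\tau_k=\phi_k\delta_k$, $z_k$ is an average of $s_k$ and $r_k$, and $e_k\ge0$ is a residual. Along any subsequence on which this term is positive, $z_k$ is automatically bounded and $e_k\to0$. The sign of its upper limit then follows from the minimality of $\|p\|$, as in the classical argument for Tikhonov regularization. This combination is what removes the additional steps listed above.

The estimate for the extragradient step is standard [2,4,7,11]. We keep its comparison point arbitrary, as in the analysis of the prox-method [18], so that the same inequality also identifies weak limits. The attributions to [12,15,17,18] are made from memory, and no proof below depends on them.

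Section 2 contains the assumptions and a convergence lemma. Section 3 proves the two theorems, Section 4 applies them to variational inequalities, and Section 5 concludes. The algorithms are those of [6], where numerical tests can be found.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_\Sigma$ for the metric projection onto $\Sigma$, and

$$N_\Sigma(u)=\{w\in\Pi:\langle w,y-u\rangle\le0\ \ \forall y\in\Sigma\}$$

for the normal cone at $u\in\Sigma$. The subdifferential at $u$ of $\mathcal R(x,\cdot):\Pi\to\mathbb R$ is $\partial\mathcal R(x,u)$.

We use the following textbook facts [19]. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, $\Sigma$ is weakly closed, and the norm is weakly lower semicontinuous. We also use the identities

$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2, \tag{2}$$

$$2\langle x-u,y-u\rangle=\|x-u\|^2+\|y-u\|^2-\|x-y\|^2. \tag{3}$$

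If $g$ is convex and $u$ minimizes $g+\frac12\|x-\cdot\|^2$ over a convex set $C$, then

$$g(y)-g(u)\ge\langle x-u,y-u\rangle\quad\forall y\in C. \tag{4}$$

To see this, compare $u$ with $u+t(y-u)$, use convexity, divide by $t$ and let $t\downarrow0$. For $g=0$ and $C=\Sigma$, (3) and (4) give

$$\|P_\Sigma x-y\|^2\le\|x-y\|^2-\|x-P_\Sigma x\|^2\quad\forall y\in\Sigma. \tag{5}$$

The next lemma contains the whole strong convergence argument.

**Lemma 1.** *Let $p$ be a point of least norm in a set $S\subset\Pi$. Let $\tau_k\in(0,1)$ satisfy $\tau_k\to0$ and $\sum_k\tau_k=+\infty$. Suppose that $s_k,z_k\in\Pi$ and $e_k\ge0$ have the following properties:*

*(a) for all large $k$,*

$$\|s_{k+1}-p\|\le\|(1-\tau_k)z_k-p\|\quad\text{and}\quad\|z_k-p\|^2\le\|s_k-p\|^2-e_k;$$

*(b) if $e_k\to0$ and $z_k\rightharpoonup s$ along some subsequence, then $s\in S$.*

*Then $s_k\to p$ strongly.*

**Proof.** Put $a_k=\|s_k-p\|^2$. By (a), and by (2) with $u=z_k-p$, $v=-p$ and $t=\tau_k$, for large $k$ we have

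$$a_{k+1}\le(1-\tau_k)a_k+\tau_k\big(\|p\|^2-b_k\big),\qquad b_k:=(1-\tau_k)\Big(\|z_k\|^2+\frac{e_k}{\tau_k}\Big). \tag{6}$$

Fix $\eta>0$, and suppose that $b_k\le\|p\|^2-\eta$ along a subsequence. Since $\tau_k\to0$, along this subsequence $z_k$ is bounded and $e_k\to0$. Along a further subsequence $z_k\rightharpoonup s$, and $s\in S$ by (b). But then

$$\|s\|^2\le\liminf\|z_k\|^2\le\|p\|^2-\eta,$$

which contradicts the choice of $p$.

Hence there is $N$ such that (6) gives $a_{k+1}-\eta\le(1-\tau_k)(a_k-\eta)$ for all $k\ge N$. Therefore

$$a_{k+1}-\eta\le(a_N-\eta)\prod_{j=N}^k(1-\tau_j),$$

and the product tends to $0$ because $\sum_j\tau_j=+\infty$. Thus $\limsup a_k\le\eta$ for every $\eta>0$. ∎

Our assumptions on the bifunction are as follows.

- **($\mathcal R$1)** $\mathcal R(y,y)=0$ for $y\in\Sigma$, and $\mathcal R$ is pseudomonotone on $\Sigma$: for $x,y\in\Sigma$, $\mathcal R(x,y)\ge0$ implies $\mathcal R(y,x)\le0$.
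- **($\mathcal R$2)** There are $c_1,c_2>0$ such that, for all $x,y,z\in\Pi$,
$$\mathcal R(x,z)\le\mathcal R(x,y)+\mathcal R(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
- **($\mathcal R$3′)** If $y,u_k\in\Sigma$ and $u_k\rightharpoonup u$, then $\limsup\mathcal R(u_k,y)\le\mathcal R(u,y)$.
- **($\mathcal R$4)** For each $x\in\Pi$, the function $\mathcal R(x,\cdot)$ is convex and subdifferentiable on $\Pi$.

These are the assumptions of [6], except that its condition ($\mathcal R$3), joint weak continuity on $\Pi\times\Pi$, is replaced by the weaker ($\mathcal R$3′).

By ($\mathcal R$3′), the set $EP(\mathcal R,\Sigma)$ is weakly sequentially closed. If it is nonempty, it therefore has a point of least norm: take a weak cluster point of a minimizing sequence.

## 3. Main Results

We recall the first method of [6], calling the initial step size $\lambda_1$. The symbol $x_k$ is introduced so that the same formulas serve for both methods.

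> **Algorithm 1.**
>
> **Step 0.** Choose $s_1\in\Pi$, $\lambda_1>0$, $\mu\in(0,1)$, $\delta_k\in[\delta,1)$ with $\delta>0$, and $\phi_k\in(0,1)$ with $\phi_k\to0$ and $\sum_k\phi_k=+\infty$.
>
> **Step 1.** Put $x_k=s_k$ and
> $$m_k=\arg\min_{v\in\Sigma}\Big\{\lambda_k\mathcal R(x_k,v)+\tfrac12\|x_k-v\|^2\Big\}.$$
>
> **Step 2.** Choose $\omega_k\in\partial\mathcal R(x_k,m_k)$ with $x_k-\lambda_k\omega_k-m_k\in N_\Sigma(m_k)$, and put
> $$\Pi_k=\{z\in\Pi:\langle x_k-\lambda_k\omega_k-m_k,z-m_k\rangle\le0\},$$
> $$r_k=\arg\min_{v\in\Pi_k}\Big\{\lambda_k\mathcal R(m_k,v)+\tfrac12\|x_k-v\|^2\Big\}.$$
>
> **Step 3.** Put $s_{k+1}=P_\Sigma\big[\phi_ks_k+(1-\phi_k)r_k-\phi_k\delta_ks_k\big]$.
>
> **Step 4.** Put
> $$d_k=\|x_k-m_k\|^2+\|r_k-m_k\|^2,\qquad \Delta_k=\mathcal R(x_k,r_k)-\mathcal R(x_k,m_k)-\mathcal R(m_k,r_k).$$
> Set $\lambda_{k+1}=\min\{\lambda_k,\ \mu d_k/(2\Delta_k)\}$ if $\Delta_k>0$, and $\lambda_{k+1}=\lambda_k$ otherwise.

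The steps are well defined. By ($\mathcal R$4), $\mathcal R(x,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. Both strongly convex subproblems thus have unique solutions, and the subdifferential sum rule provides $\omega_k$ [19].

In [6] the method stops if $m_k=s_k$, in which case (4) and ($\mathcal R$1) show that $s_k$ solves (1). We omit this test, so our statements cover in particular every infinite run of the method in [6].

The next two lemmas do not depend on Step 3, and hold for any choice of the points $x_k\in\Pi$.

**Lemma 2.** *Under ($\mathcal R$2), $\{\lambda_k\}$ is nonincreasing and has a positive limit.*

**Proof.** Let $c=\max\{c_1,c_2\}$. Then $\Delta_k\le cd_k$, so Step 4 gives $\lambda_k\ge\lambda_{k+1}\ge\min\{\lambda_k,\mu/(2c)\}$. By induction, $\lambda_k\ge\min\{\lambda_1,\mu/(2c)\}$. ∎

**Lemma 3.** *Assume ($\mathcal R$2) and ($\mathcal R$4), and let $\epsilon=(1-\mu)/2$. For all large $k$,*

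$$\|r_k-y\|^2\le\|x_k-y\|^2-\epsilon d_k+2\lambda_k\mathcal R(m_k,y)\quad\forall y\in\Sigma. \tag{7}$$

**Proof.** The choice of $\omega_k$ gives $\Sigma\subset\Pi_k$, so (4) yields

$$\lambda_k\big[\mathcal R(m_k,y)-\mathcal R(m_k,r_k)\big]\ge\langle x_k-r_k,y-r_k\rangle.$$

Since $\omega_k$ is a subgradient and $r_k\in\Pi_k$,

$$\lambda_k\big[\mathcal R(x_k,r_k)-\mathcal R(x_k,m_k)\big]\ge\lambda_k\langle\omega_k,r_k-m_k\rangle\ge\langle x_k-m_k,r_k-m_k\rangle.$$

Adding these inequalities and applying (3) twice, we obtain

$$2\lambda_k\mathcal R(m_k,y)+2\lambda_k\Delta_k\ge d_k+\|r_k-y\|^2-\|x_k-y\|^2.$$

By Step 4, $2\lambda_k\Delta_k\le\mu(\lambda_k/\lambda_{k+1})d_k$. By Lemma 2, $\mu\lambda_k/\lambda_{k+1}\to\mu<1-\epsilon$, and (7) follows. ∎

**Theorem 1.** *Assume ($\mathcal R$1), ($\mathcal R$2), ($\mathcal R$3′), ($\mathcal R$4) and $EP(\mathcal R,\Sigma)\ne\emptyset$. Then the sequence $\{s_k\}$ of Algorithm 1 converges strongly to $s^*=P_{EP(\mathcal R,\Sigma)}(0)$, the unique solution of least norm.*

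**Proof.** Let $p$ be any point of least norm in $S=EP(\mathcal R,\Sigma)$. We apply Lemma 1 with

$$\tau_k=\phi_k\delta_k,\qquad \beta_k=\frac{1-\phi_k}{1-\tau_k},\qquad z_k=(1-\beta_k)s_k+\beta_kr_k,\qquad e_k=\epsilon\beta_kd_k.$$

Since $\delta\phi_k\le\tau_k<\phi_k$, we have $\tau_k\to0$, $\sum_k\tau_k=+\infty$, $\beta_k\in(0,1)$ and $\beta_k\to1$.

*Property (a).* Step 3 reads $s_{k+1}=P_\Sigma[(1-\tau_k)z_k]$, so (5) gives the first inequality. Since $\mathcal R(p,m_k)\ge0$, pseudomonotonicity gives $\mathcal R(m_k,p)\le0$. By (7), for large $k$,

$$\|r_k-p\|^2\le\|x_k-p\|^2-\epsilon d_k. \tag{8}$$

As $x_k=s_k$, convexity of $\|\cdot\|^2$ gives the second inequality.

*Property (b).* Suppose that $e_k\to0$ and $z_k\rightharpoonup s$ along a subsequence, and take all limits along it. Then $d_k\to0$, so $x_k$, $m_k$ and $r_k$ differ from $z_k$ by vectors tending strongly to $0$. Hence they are bounded, and $m_k\rightharpoonup s\in\Sigma$. For each $y\in\Sigma$, (7) gives

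$$2\lambda_k\mathcal R(m_k,y)\ge\|r_k-y\|^2-\|x_k-y\|^2\longrightarrow0.$$

By Lemma 2 and ($\mathcal R$3′), $\mathcal R(s,y)\ge\limsup\mathcal R(m_k,y)\ge0$. Thus $s\in S$.

Lemma 1 now gives $s_k\to p$. A sequence has only one limit, so $p$ is the only solution of least norm. ∎

The second method of [6] differs from the first in two steps.

> **Algorithm 2.** Choose in addition $\varphi_k\in(0,1]$ with $\liminf\varphi_k>0$. Follow Algorithm 1, but put $x_k=P_\Sigma(s_k)$ in Step 1 and replace Step 3 by
> $$s_{k+1}=\phi_k(1-\delta_k)s_k+(1-\phi_k)\big[\varphi_kr_k+(1-\varphi_k)s_k\big].$$

This includes the parameters of [6], where $\varphi_k\in(0,1)$ and $\liminf\varphi_k(1-\varphi_k)>0$.

**Theorem 2.** *Under the assumptions of Theorem 1, the sequence $\{s_k\}$ of Algorithm 2 converges strongly to $s^*=P_{EP(\mathcal R,\Sigma)}(0)$.*

**Proof.** Define $p$, $\tau_k$ and $z_k$ as in the preceding proof, now with

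$$\beta_k=\frac{(1-\phi_k)\varphi_k}{1-\tau_k}\in(0,1),\qquad e_k=\beta_k\big(\epsilon d_k+\|s_k-x_k\|^2\big).$$

Then $s_{k+1}=(1-\tau_k)z_k$. By (8) and (5), for large $k$,

$$\|r_k-p\|^2\le\|s_k-p\|^2-\|s_k-x_k\|^2-\epsilon d_k,$$

and (a) follows by convexity.

If $e_k\to0$ along a subsequence, then $d_k\to0$ and $s_k-x_k\to0$ along it, because $\liminf\beta_k>0$. So $x_k$, $m_k$ and $r_k$ again differ from $z_k$ by vectors tending strongly to $0$, and the verification of (b) is unchanged. Lemma 1 gives $s_k\to p$. ∎

## 4. Applications

For $G:\Sigma\to\Pi$, let $VI(G,\Sigma)$ be the set of $s\in\Sigma$ such that $\langle G(s),y-s\rangle\ge0$ for all $y\in\Sigma$.

**Corollary 1.** *Let $G$ be pseudomonotone and $L$-Lipschitz on $\Sigma$, with $VI(G,\Sigma)\neq\emptyset$. Suppose that $x\mapsto\langle G(x),y-x\rangle$ is weakly sequentially upper semicontinuous on $\Sigma$ for each $y\in\Sigma$. Run Algorithm 1 with $s_1\in\Sigma$, or Algorithm 2 with $s_1\in\Pi$, using*

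$$\omega_k=G(x_k),\qquad m_k=P_\Sigma\big[x_k-\lambda_kG(x_k)\big],\qquad r_k=P_{\Pi_k}\big[x_k-\lambda_kG(m_k)\big]$$

*and $\Delta_k=\langle G(x_k)-G(m_k),r_k-m_k\rangle$. Then $\{s_k\}$ converges strongly to the element of least norm in $VI(G,\Sigma)$.*

**Proof.** Put $\widetilde G=G\circ P_\Sigma$, which is $L$-Lipschitz on $\Pi$, and let $\mathcal R(x,y)=\langle\widetilde G(x),y-x\rangle$. Conditions ($\mathcal R$1), ($\mathcal R$3′) and ($\mathcal R$4) are immediate. Condition ($\mathcal R$2) follows from

$$\mathcal R(x,z)-\mathcal R(x,y)-\mathcal R(y,z)=\langle\widetilde G(x)-\widetilde G(y),z-y\rangle\le\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$

All the points $x_k$ and $m_k$ lie in $\Sigma$, so the steps of the algorithms reduce to the stated formulas. Theorems 1 and 2 apply. ∎

The weaker continuity assumption matters here. Let $G$ be the identity on the closed unit ball of an infinite-dimensional space. Then ($\mathcal R$3′) holds, but joint weak continuity fails: an orthonormal sequence satisfies $u_k\rightharpoonup0$, while $\mathcal R(u_k,0)=-1\ne\mathcal R(0,0)$.

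## 5. Conclusions

Both convergence theorems of [6] follow from the estimate (7) and the recursion (6). The estimate gives the descent property and identifies weak limits. The recursion provides boundedness and a vanishing residual along precisely those subsequences that could obstruct convergence, so no separate boundedness step or case distinction is needed. The results hold under the assumptions of [6], and remain true with ($\mathcal R$3′) in place of joint weak continuity and with $\liminf\varphi_k>0$ in place of $\liminf\varphi_k(1-\varphi_k)>0$.
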